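\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[authoryear,comma]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{\textbf{Robust Tests that Keep their Level: Optimal Rates based on Harmonic Measure}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust tests are commonly judged on data in which a fraction $\ep$ of the observations comes from other members of the model family. We determine how much power a test can retain if it must keep its level under all such contaminations. In a class of analytic parametric models the smallest detectable departure from the null hypothesis is $n^{-1/2}(1+\ep\sqrt n)^{\omega}$, up to an arbitrarily small change in $\omega$. Here $\omega$ is the harmonic measure, in the complexified parameter space, of the support of the contamination that is actually present. If the contaminating parameters are not known to be separated from the true one, the rate is replaced by its square root. A single minimum distance test attains these rates without tuning. For the normal mean with unknown covariance the sharp rate is given by a Green function. The Weibull model with unknown shape is also solved.
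\end{abstract}

\section{Introduction}

\cite{BMMP} have proposed Wald-type tests built on the minimum density power divergence estimators of \cite{BHHJ}. In each of their contaminated simulations, $5\%$ or $10\%$ of the data come from a different member of the model family, and for a suitable tuning parameter $\beta$ the level and the power are nearly preserved. They point out that $\beta$ ought to be chosen by weighing the inflation of the level against the local power. Finding this difficult to do empirically, they recommend the rule that \cite{WJ} designed for estimation.

However, the standard theory of such tests \citep{HR,GMMP} covers contaminating fractions of order $n^{-1/2}$ only. With a fixed fraction the level can tend to one however $\beta$ is chosen (Section \ref{sec:tuning}). The question behind the choice of $\beta$ must therefore be put to all tests. If a test has to keep its level under every contamination of this kind, how much power can it have at the contamination that actually occurs? And can one procedure achieve this without knowing what that contamination is?

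The closest earlier results are worst case bounds. Under arbitrary outliers in unknown proportion, valid confidence intervals for a normal mean have length at least of order $(\log n)^{-1/2}$, even for pure data \citep{LG}. When a fixed fraction of outliers are shifted copies of the model, the minimax error for the normal mean is of order $(\log n)^{-1/2}$ \citep{KG}, and for other location families the sample complexity is known up to a polynomial \citep{DIKL}. With known variance and an unknown fraction of shifted outliers, \cite{WCG} have found the optimal length of adaptive intervals, which is $n^{-1/4}$ for pure data. For an isolated component of a normal mixture, \cite{NLBH} have obtained the rate $\exp(-c\log n/\log\log n)$, with different constants $c$ in the upper and lower bounds.

In this paper we answer both questions, in terms of rates, for individual contaminations. The cost of a contamination is measured by a number $\omega\in[0,1]$. For a scalar parameter, $\omega$ is the probability that a planar Brownian motion started at the true parameter hits the support of the contamination before it leaves the complexified parameter space. For a fixed fraction of separated outliers the optimal rate is $n^{-(1-\omega)/2+o(1)}$. Thus finitely many outlying clusters cost nothing in rate, whereas an interval of outlying parameters costs an explicit power of $n$. The lower bound applies even to tests designed for the given contamination, and the upper bound is attained by one test for all of them. For the normal model we identify the constant in the rate $\exp(-c\log n/\log\log n)$ of the testing problem as a Green function.

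Section \ref{sec:notation} sets up the model. The test and the main theorem are in Section \ref{sec:simple}. Composite hypotheses, including the normal and Weibull problems of \cite{BMMP}, are treated in Section \ref{sec:composite}. Section \ref{sec:tuning} returns to the tuning parameter, and Section \ref{sec:concl} concludes. All proofs are collected in the Appendix.

\section{Notation and Basic Concepts}\label{sec:notation}

Let $\{f_\theta:\theta\in\Theta\}$ be a family of densities on $\R^d$ with respect to a dominating measure, where $\Theta\subset\R^p$ is open. For a finite signed measure $\Pi$ on $\Theta$ put $f_\Pi=\int f_\eta\,\Pi(d\eta)$, and let $G_\Pi$ be the measure with this density. We fix $\ep_0\in(0,1/2)$, $D\ge0$ and $r\ge0$. The contaminated versions of $f_{\theta_0}$ form the class
\[
\N(\theta_0)=\bigl\{G_{\Pi_0}:\ \Pi_0=(1-\ep')\delta_{\theta_0}+\ep'H',\ \ 0\le\ep'\le\ep_0,\ \ H'\{\eta:|\eta-\theta_0|<D\}=0\bigr\},
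\]
where $H'$ is a probability measure on $\Theta$. A test of $H_0:\theta=\theta_0$, based on $n$ independent observations, \emph{keeps the level} $\alpha$ if it rejects with probability at most $\alpha$ under every distribution within total variation distance $rn^{-1/2}$ of a member of $\N(\theta_0)$. The choice $r>0$ adds the usual shrinking neighborhood of gross errors. The choice $D=0$ puts no restriction on the contaminating parameters. We write
\[
\nu=1\ \text{ if } D>0,\qquad \nu=2\ \text{ if } D=0 .
\]

Power is evaluated at
\begin{equation}\label{alt}
G=G_\Pi,\qquad \Pi=(1-\ep)\delta_\theta+\ep H .
\end{equation}
Here $\theta$ and $H$ are fixed, and $H$ has compact support $S\subset\Theta$ at distance greater than $D$ from $\theta$. The fraction $\ep$ may depend on $n$, subject to $0\le\ep\le\ep_1$ for a fixed $\ep_1<\ep_0$. The null value $\theta_0$ also depends on $n$, and $\Delta_n=|\theta_0-\theta|$. We say that a test \emph{detects} $\Delta_n$ if its power at $G$ tends to one. We say that $\Delta_n$ is \emph{undetectable} if every sequence of tests that keep the level has power at most $\alpha+o(1)$ at $G$. Such tests are allowed to depend on $G$.

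Let $\rho$ be the Kolmogorov distance between distribution functions. For a function $\psi$ let $\|\psi\|$ be the smallest constant such that
$|\int\psi\,d(P-Q)|\le\|\psi\|\rho(P,Q)$ for all distributions $P,Q$. On the line $\|\psi\|$ is at most the total variation of $\psi$. On $\R^d$ it is at most $\int|\partial_1\cdots\partial_d\psi|$ if $\psi$ and all its derivatives are integrable.

Let $\Omega\subset\C^p$ be a convex open set that contains $\Theta$ and is invariant under conjugation, and let $\Omega^t$ be its open $t$-neighborhood. We call $\Omega$ the \emph{complex parameter space} of the model if the following conditions hold.
\begin{enumerate}
\item[(A1)] For some positive function $c$ on $\Theta$, the map $\eta\mapsto c(\eta)f_\eta$ extends to a holomorphic map from $\Omega$ into $L^1$.
\item[(A2)] There is a positive continuous function $w$ on $\Theta$ with the following property. If $t,l>0$ and $\Phi$ is holomorphic on $\Omega^t$, real on $\Theta$ and bounded by $(1+|z|)^l$, then there is a function $\psi$ with $\|\psi\|\le C_{t,l}$ and $\int\psi f_\eta=w(\eta)\Phi(\eta)$ for all $\eta\in\Theta$.
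\end{enumerate}
The first condition says that means of bounded estimating functions are holomorphic on $\Omega$, up to a fixed factor. The second says that there is essentially no other restriction on them. For the lower bounds we also use
\begin{enumerate}
\item[(A3)] Either $r>0$, or (A1) holds with $L^2(1/f_\theta)$ in place of $L^1$.
\end{enumerate}

\begin{example}\label{ex:half}
Let $f_\lambda(x)=e^{-\lambda x}h(x)/c(\lambda)$ for $x,\lambda>0$, where $1/h$ and its derivative are $O(x^k+x^{-k})$ for some $k$. This includes the exponential model, the gamma and (after a power transformation) Weibull models with known shape, and the normal variance model. Here $\Omega=\{\operatorname{Re}z>0\}$, and (A1) is clear. For (A2) we may take $t<1$. Laplace inversion on the line $\operatorname{Re}z=-t/2$ gives
\begin{equation}\label{laplace}
e^{-\sqrt{1+z}}\,\Phi(z)=\int_0^\infty u(x)e^{-zx}dx ,
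\end{equation}
where $u$ is smooth on $\R$, vanishes for $x\le0$, and is $O(e^{-tx/2})$ together with each derivative. Then $\psi=u/h$ is as required. In the exponential model we may instead take $\psi(x)=\int_0^xu$, which gives $w(\lambda)=e^{-\sqrt{1+\lambda}}$.
\end{example}

\begin{example}
Let $f_\theta(x)=h(x)\theta^x/c(\theta)$ for $x=0,1,\ldots$ and $0<\theta<1$, where $h>0$ and $h(x)^{1/x}\to1$. The geometric and negative binomial models are of this form. Here $\Omega$ is the unit disc, and $\psi(x)$ is the $x$th Taylor coefficient of $\Phi$ divided by $h(x)$.
\end{example}

\begin{example}
For the $p$-variate Student location model with $k$ degrees of freedom, $\Omega=\{|\operatorname{Im}z|<\sqrt k\}$. We have $|f_z|\le Cf_\theta$ locally uniformly on $\Omega$, so (A1) and (A3) hold, even for $r=0$. Take $w(\eta)=e^{-|\eta|^2}$. By a shift of contour, the Fourier transform of $w\Phi$ and its derivatives are $O(e^{-(\sqrt k+t/2)|s|})$. The characteristic function $\varphi(s)$ is proportional to $|s|^{k/2}K_{k/2}(\sqrt k|s|)$, where $K_{k/2}$ is a Bessel function. So $1/\varphi$ and its derivatives are $O(|s|^Ce^{\sqrt k|s|})$ for $|s|\ge1$. On $|s|\le2$, Wiener's lemma shows that $1/\varphi$ agrees with the transform of an integrable function. Dividing the transform of $w\Phi$ by $\varphi$ therefore gives a function $\psi$ with integrable derivatives of all orders, and (A2) follows.
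\end{example}

Let $K$ be the set of accumulation points of $S$. The \emph{harmonic measure} of the contamination is
\begin{equation}\label{omega}
\omega=-\sup\{u(\theta):\ u\text{ plurisubharmonic on }\Omega,\ u\le0,\ u\le-1\text{ on }K\}.
\end{equation}
For $p=1$ and $\Omega\ne\C$ this is the Brownian hitting probability described in the Introduction. For $p>1$ the supremum is the relative extremal function of $K$; see \cite{Klimek}.

We call $H$ \emph{regular} if, for every $a\in(0,1)$ and every complex neighborhood $U$ of $K$, there are a complex neighborhood $U'\subset U$ of $K$ and a constant $C$ such that
\begin{equation}\label{reg}
\sup_{U'}|F|\le C\Bigl(\int_K|F|\,dH\Bigr)^a\Bigl(\sup_U|F|\Bigr)^{1-a}
\end{equation}
for all bounded holomorphic $F$ on $U$. This holds if $K$ is a finite union of convex bodies (intervals, when $p=1$) on which $H$ dominates a positive multiple of Lebesgue measure. Indeed, Cauchy's estimates and the Gagliardo--Nirenberg inequality give (\ref{reg}) with $K$ in place of $U'$. Each point of $K$ lies in a nondegenerate parallelepiped contained in $K$, and the two-constants theorem, applied in each of its coordinates, extends the bound to a neighborhood with an arbitrarily small loss in $a$.

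\section{The Simple Null Hypothesis}\label{sec:simple}

Let $G_n$ be the empirical distribution of the sample. Let $c_\alpha$ be a constant such that $n^{1/2}\rho(G_n,P)>c_\alpha$ has probability at most $\alpha$, for every $n$ and every sampled distribution $P$. Such a constant exists in every dimension \citep{Kiefer}, and for $d=1$ we may take $c_\alpha^2=\frac12\log(2/\alpha)$ \citep{Massart}.

\begin{definition}\label{def:test}
The proposed test of $H_0:\theta=\theta_0$ rejects when $W_n>(c_\alpha+r)^2$, where
\begin{equation}\label{W}
W_n=n\inf\{\rho^2(G_n,G_0):G_0\in\N(\theta_0)\}.
\end{equation}
\end{definition}

This form of test is classical; see \cite{Donoho} and, for mixtures, \cite{IW}. What is new is the exact exponent of its power, and the fact that no test has a better one.

\begin{theorem}\label{th:main}
Assume (A1) and (A2). Let $m_n=1+\ep\sqrt n$ and let $\tau>0$.
\begin{enumerate}
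\item[i)] The proposed test keeps the level for every $n$. It detects $\Delta_n$ if
\[
n^{1/2}\Delta_n^\nu\big/m_n^{\omega+\tau}\longrightarrow\infty .
\]
\item[ii)] If $H$ is regular and (A3) holds, then $\Delta_n$ is undetectable if
\[
n^{1/2}\Delta_n^\nu\big/m_n^{\omega-\tau}\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof} Given in the Appendix. \end{proof}

We say that a test attains the \emph{optimal exponent} $a$ if, for every $\tau>0$, it detects $\Delta_n\ge n^{-a+\tau}$ while $\Delta_n\le n^{-a-\tau}$ is undetectable. For a fixed $\ep>0$, Theorem \ref{th:main} says that the proposed test attains the optimal exponent
\[
\frac{1-\omega}2\ \text{ if }D>0,\qquad\qquad\frac{1-\omega}4\ \text{ if }D=0 .
\]

\begin{remark}
The level is protected against all contaminations, yet the exponent involves only the one that is present. In particular it is the same for every $D>0$. The reason is that the mean of an estimating function has to be small only on $S$. At the other possible outlying parameters it is enough that it has the right sign.
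\end{remark}

\begin{remark}
The values $\theta_0$ that are not rejected form a confidence set with coverage at least $1-\alpha$. By Lemma \ref{lem:inv} in the Appendix its diameter is $O_p\{(n^{-1/2}m_n^{\omega+\tau})^{1/\nu}\}$. By part ii), no confidence set with the same coverage has a better exponent at $G$.
\end{remark}

The next result describes when the contamination has no effect on the rate. It does not require regularity.

\begin{theorem}\label{th:finite}
Assume (A1)--(A3). If $S$ is finite or $\ep=0$, the proposed test detects $\Delta_n$ when $n^{1/2}\Delta_n^\nu\to\infty$, and $\Delta_n$ is undetectable when $n^{1/2}\Delta_n^\nu\to0$. If $p=1$, $S$ is infinite and $\ep>0$ is fixed, then $\Delta_n$ is undetectable whenever $n^{1/2}\Delta_n^\nu$ is bounded.
\end{theorem}

\begin{proof} Given in the Appendix. \end{proof}

For $D=0$ and pure data this is the rate $n^{-1/4}$ found by \cite{WCG} in the normal model. Related results on adaptation to finite mixing distributions are in \cite{ZV}.

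\begin{example}
Consider the exponential model with rate $\lambda$, and let $D>0$, $r>0$ and $\ep>0$ be fixed. Suppose that $H$ has a density bounded away from zero on $S=[\lambda_1,\lambda_2]$, where $\lambda_2<\lambda$. Put
\[
I(z)=\int_z^\infty\frac{dt}{\sqrt{(t^2-\lambda_1^2)(t^2-\lambda_2^2)}} .
\]
This function maps the first quadrant conformally onto a rectangle, taking $S$ and the imaginary axis to opposite sides. Hence $\omega=I(\lambda)/I(\lambda_2)$. As $\lambda_1\to0$ the optimal exponent decreases to
\[
\frac1\pi\arccos\frac{\lambda_2}\lambda .
\]
\cite{BMMP} contaminate a mean of $2$ by a mean of $10$. In that design the optimal rate is $n^{-1/2}$. If the outlying means are instead spread over a long interval beginning at $10$, it is about $n^{-0.436}$.
\end{example}

In the exponential model (A3) fails when $r=0$, and the exclusion of gross errors changes the answer. Write $\bar P$ for the survival function of $P$, and let
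\[
\rho_*(P,Q)=\sup_x\bigl|\bar P^{1/2}(x)-\bar Q^{1/2}(x)\bigr| .
\]
For a sample from a continuous $P$ the law of $\rho_*(G_n,P)$ does not depend on $P$. The \emph{modified test} rejects when $\inf_{G_0\in\N(\theta_0)}\rho_*(G_n,G_0)$ exceeds the $(1-\alpha)$-quantile of this law.

\begin{theorem}\label{th:pure}
In the exponential model let $r=0$, let $\ep>0$ be fixed and let $H$ be regular. Let $\lambda_*$ be the smallest point of $S\cup\{\lambda\}$, and let $\omega_*$ be given by (\ref{omega}) with $\Omega$ replaced by $\{\operatorname{Re}z>\lambda_*/2\}$. Then the modified test keeps the level and attains the optimal exponent $(1-\omega_*)/(2\nu)$.
\end{theorem}

\begin{proof} Given in the Appendix. \end{proof}

\section{The Composite Null Hypothesis}\label{sec:composite}

Consider $H_0:\theta\in\Theta_0$, where $\Theta_0$ is any subset of $\Theta$, for instance one defined by restrictions $m(\theta)=0$. The level must now be kept on every $\N(\theta_0)$ with $\theta_0\in\Theta_0$, and the infimum in (\ref{W}) is taken over their union. Theorems \ref{th:main}--\ref{th:pure} remain true with $\Delta_n$ equal to the distance from $\theta$ to $\Theta_0$. Indeed the upper bounds are uniform in $\theta_0$, and the lower bounds may be applied to any $\theta_0\in\Theta_0$ with $|\theta_0-\theta|\le2\Delta_n$.

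A nuisance parameter shared by the clean and the outlying observations needs a separate argument. We give it for the two models studied by \cite{BMMP}. In both cases the null class, and hence the infimum in the test statistic, includes all values of the nuisance parameter.

\subsection{The Normal Distribution}

Let $f_\theta$ be the $N_p(\theta,\Sigma)$ density, with $\Theta=\R^p$ and the same $\Sigma$ in all components, and consider $H_0:\theta=\theta_0$. Here $\Omega=\C^p$, so $\omega=1$ whenever $S$ is infinite, and a finer quantity is needed. Put
\begin{equation}\label{V}
V=\sup\Bigl\{\frac{\log|P(\theta)|}{\deg P}:\ P\text{ a nonconstant complex polynomial},\ |P|\le1\text{ on }K\Bigr\}.
\end{equation}
This is the value at $\theta$ of the Green function of $K$ with pole at infinity (Siciak's extremal function; see \citealp{Klimek}).

\begin{theorem}\label{th:normal}
Suppose that $\Sigma$ is known, or that $\Sigma$ is unknown and $D>0$. Let $r\ge0$ and let $\ep>0$ be fixed. For $a>0$ let
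\[
\Delta_n^\nu=\exp(-a\log n/\log\log n).
\]
The proposed test detects $\Delta_n$ if $a<V$. If $H$ is regular and $a>V$, then $\Delta_n$ is undetectable. If $S$ is finite, the proposed test detects every sequence with $n^{1/2}\Delta_n^\nu\to\infty$.
\end{theorem}

\begin{proof} Given in the Appendix. \end{proof}

For example, let $p=1$ and $D>0$, and let the outlying means be uniform on $[\theta+s_1,\theta+s_2]$ with $D<s_1<s_2$. Whether or not the variance is known, the optimal rate is
\[
\left(\frac{\sqrt{s_2}-\sqrt{s_1}}{\sqrt{s_2}+\sqrt{s_1}}\right)^{(1+o(1))\log n/\log\log n}.
\]

\subsection{The Weibull Distribution}

Let the components have survival functions $\exp(-\lambda x^\kappa)$. The common shape $\kappa$ is unknown and lies in a given compact subinterval of $(0,\infty)$. The rate $\lambda$ plays the role of $\theta$ and ranges over $\Theta=(0,\lambda_+)$, where $\lambda_+<\infty$. We test $H_0:\sigma=\sigma_0$ for the scale $\sigma=\lambda^{-1/\kappa}$ of the clean component, and put $\Delta_n=|\sigma_0-\sigma|$. Let $\omega$ and $\omega_*$ be computed from the rates, as in the exponential model.

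\begin{theorem}\label{th:weibull}
Let $\ep>0$ be fixed and let $H$ be regular. If $r>0$, the proposed test attains the optimal exponent $(1-\omega)/(2\nu)$. If $r=0$, the modified test attains the optimal exponent $(1-\omega_*)/(2\nu)$. If $S$ is finite, the proposed test detects every sequence with $n^{1/2}\Delta_n^\nu\to\infty$.
\end{theorem}

\begin{proof} Given in the Appendix. \end{proof}

In particular, for $D>0$ the proposed test keeps its level and has the rate $n^{-1/2}$ in all three contaminated designs of \cite{BMMP}.

\section{On the Choice of the Tuning Parameter}\label{sec:tuning}

For the exponential model with null mean one, the density power divergence estimating function is $\psi_\beta(x)=(x-1)e^{-\beta x}+\beta/(1+\beta)^2$. Its expectation under an exponential law with mean $\mu$ is
\[
\frac{(\mu-1)\{1+\beta+\beta^2(1+\beta\mu)\}}{(1+\beta)^2(1+\beta\mu)^2}.
\]
Suppose that a fixed fraction of the data has mean $\mu>1$. The expectation of $\psi_\beta$ is then positive, uniformly for $\beta$ in a bounded interval. By the uniform law of large numbers, the estimating equation eventually has no root in a fixed neighborhood of the null value. So the level of the Wald-type test tends to one under every rule, data driven or not, that selects $\beta$ from such an interval.

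The proposed test lets the data select from a larger family. For every $\psi$ with $\|\psi\|\le1$ whose mean is nonpositive on $\N(\theta_0)$ we have
\[
W_n^{1/2}\ge n^{-1/2}\sum_{i=1}^n\psi(X_i).
\]
Thus $W_n$ uses all these estimating functions at once, with a single critical value. The proof of Theorem \ref{th:main} shows that for each contamination one of them attains the stated rate. The user never has to find it.

\section{Concluding Remarks}\label{sec:concl}

We have determined the power that remains when a test must keep its level under contamination from the model family. The rate is governed by the harmonic measure of the contamination that is present, or by its Green function in the normal model, and it is attained without tuning.

The results have limitations. They concern rates, and do not give the best constant in the local power. The test is conservative and does not have a chi-square null distribution, and we have not studied it numerically. The level is guaranteed for all mixing distributions in the null class, but the power statements need a compact support, and the matching exponents need regularity.

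\begin{thebibliography}{99}
\bibitem[Basu et~al.(1998)]{BHHJ} Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.
\bibitem[Basu et~al.(2014)]{BMMP} Basu, A., Mandal, A., Martin, N. and Pardo, L. (2014). Generalized Wald-type tests based on minimum density power divergence estimators. arXiv:1403.7616.
\bibitem[Brown and Grabovsky(2024)]{BG} Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. \emph{SIAM J. Math. Anal.} 56.
\bibitem[Cai et~al.(2013)]{CLX} Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.} 41, 722--750.
\bibitem[Diakonikolas et~al.(2026)]{DIKL} Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.
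\bibitem[Donoho(1988)]{Donoho} Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.
\bibitem[Donoho and Liu(1991)]{DL} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.
\bibitem[Ghosh et~al.(2016)]{GMMP} Ghosh, A., Mandal, A., Martin, N. and Pardo, L. (2016). Influence analysis of robust Wald-type tests. \emph{J. Multivariate Anal.} 147, 102--126.
\bibitem[Heritier and Ronchetti(1994)]{HR} Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. \emph{J. Amer. Statist. Assoc.} 89, 897--904.
\bibitem[H\"ormander(1990)]{Hor} H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.
\bibitem[Ignatiadis and Wager(2022)]{IW} Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117, 1149--1166.
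\bibitem[Kiefer(1961)]{Kiefer} Kiefer, J. (1961). On large deviations of the empiric D. F. of vector chance variables and a law of the iterated logarithm. \emph{Pacific J. Math.} 11, 649--660.
\bibitem[Klimek(1991)]{Klimek} Klimek, M. (1991). \emph{Pluripotential Theory}. Oxford University Press.
\bibitem[Kotekal and Gao(2024)]{KG} Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
\bibitem[Luo and Gao(2024)]{LG} Luo, Y. and Gao, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.
\bibitem[Massart(1990)]{Massart} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\bibitem[Nguyen et~al.(2026)]{NLBH} Nguyen, T., Le, D., Bariletto, N. and Ho, N. (2026). Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478.
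\bibitem[Okamoto(1959)]{Oka} Okamoto, M. (1959). Some inequalities relating to the partial sum of binomial probabilities. \emph{Ann. Inst. Statist. Math.} 10, 29--35.
\bibitem[Polyanskiy and Wu(2019)]{PW} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem[Wang et~al.(2026)]{WCG} Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.
\bibitem[Warwick and Jones(2005)]{WJ} Warwick, J. and Jones, M. C. (2005). Choosing a robustness tuning parameter. \emph{J. Stat. Comput. Simul.} 75, 581--588.
\bibitem[Wu and Yang(2020)]{WY} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.
\bibitem[Zhang and Volgushev(2026)]{ZV} Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
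\end{thebibliography}

\section*{Appendix}

The reduction of a rate to a modulus of continuity follows \cite{DL}, and the use of a modulus at a single distribution follows \cite{CLX}. \cite{PW} compute moduli of mixture problems by duality and complex analysis, and an arcsine exponent arises in the extrapolation problem of \cite{BG}. Nonnegative polynomials vanishing at the atoms are a standard tool for finite mixtures; see \cite{WY}.

Below, $c$ and $C$ are positive constants that do not depend on $n$, $\ep$, $\theta_0$ or the null distribution. We use two classical facts.
\begin{enumerate}
\item[(F1)] \citep[Theorem 4.4.2]{Hor}. Let $\phi$ be plurisubharmonic on a convex open subset of $\C^p$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\phi}<\infty$. Then $\bar\partial\zeta=g$ has a solution with
$\int|\zeta|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\phi}$.
\item[(F2)] (Hartogs' lemma; see \citealp{Klimek}, Chapter 2). Let $u_n$ be plurisubharmonic on a domain and locally uniformly bounded above. Then the upper semicontinuous regularization $u$ of $\limsup u_n$ is plurisubharmonic or identically $-\infty$. If $u(\theta)<a$, then $u_n\le a$ on a fixed ball around $\theta$ for all large $n$.
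\end{enumerate}

\begin{lemma}\label{lem:R}
For every $\tau>0$ there are $t,l,C>0$ and a complex ball $U_\theta$ centered at $\theta$ with the following property. For every $x\ge1$ there is a function $R_x$, holomorphic on $\Omega^t$ and nonnegative at real points, such that $R_x(\theta)=1$ and
\[
|R_x(z)|\le Cx^{\omega+\tau}(1+|z|)^l\ \text{ on }\Omega^t,\qquad |R_x|\le Cx^\tau\ \text{ on }U_\theta,\qquad R_x\le Cx^{\omega+\tau-1}\ \text{ on }S .
\]
\end{lemma}

\begin{proof}
Let $\tau'=\tau/3$, and take $u$ as in (\ref{omega}) with $u(\theta)>-\omega-\tau'$. Since $\Omega$ is convex, for $s>0$ the function $u\{\theta+(z-\theta)/(1+s)\}$ is defined on $\Omega^{3t}$ for some $t>0$. By upper semicontinuity it is less than $-1+\tau'$ near $K$ if $s$ is small. Convolution with a narrow radial mollifier gives a continuous plurisubharmonic function $v\le0$ on $\Omega^{2t}$, with $v(\theta)>-\omega-\tau'$ and $v<-1+\tau'$ near $K$.

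Let $\chi$ be smooth, equal to one near $\theta$, and supported in a ball around $\theta$ on which $|v-v(\theta)|<\tau'$. Apply (F1) on $\Omega^{2t}$ with $g=\bar\partial\chi$ and $\phi=v\log x+2p\log|z-\theta|$. The solution $\zeta$ is holomorphic near $\theta$, and $|z-\theta|^{-2p}$ is not integrable there, so $\zeta(\theta)=0$. Hence $h=\chi-\zeta$ is holomorphic, $h(\theta)=1$, and
\[
\int|h|^2x^{-v}(1+|z|)^{-2p-4}\le Cx^{\tau'-v(\theta)} .
\]
The mean value inequality on a ball $U_z$ with center $z$ and small fixed radius gives
\[
|h(z)|^2\le C(1+|z|)^{2p+4}\,x^{\tau'-v(\theta)+\sup_{U_z}v}.
\]
The exponent of $x$ is at most $\omega+2\tau'$ on $\Omega^t$, at most $2\tau'$ near $\theta$, and at most $\omega+3\tau'-1$ on a fixed neighborhood of $K$. Only finitely many points of $S$ lie outside this neighborhood. Let $P_1$ be a real polynomial that vanishes at them and has $P_1(\theta)=1$. Then $R_x(z)=P_1^2(z)h(z)\overline{h(\bar z)}$ has the stated properties.
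\end{proof}

\begin{lemma}\label{lem:inv}
Assume (A2) and let $\tau>0$. If $\delta>0$ is small enough, $G_0\in\N(\theta_0)$ and $\rho(G,G_0)\le\delta$, then
\[
|\theta_0-\theta|^\nu\le C\delta\,(1+\ep/\delta)^{\omega+\tau}.
\]
If $S$ is finite, then $|\theta_0-\theta|^\nu\le C\delta$.
\end{lemma}

\begin{proof}
Write $G_0=G_{\Pi_0}$ and $\Delta=|\theta_0-\theta|$, and assume $\Delta>0$. We first show that $\Delta\to0$ along any sequence with $\delta\to0$. We may assume that $\ep$ converges. By (A2), applied to polynomials, all moments of $w\,d(\Pi_0-\Pi)$ tend to zero. The limit of $w\,d\Pi$ has compact support, so $w\,d\Pi_0$ converges weakly to it. Every ball around $\theta$ therefore has $\Pi_0$-measure greater than $1/2$ eventually, and must contain $\theta_0$.

Define
\[
q(\eta)=\frac{(\theta_0-\theta)^T(\eta-\theta)}\Delta+\frac2D|\eta-\theta|^2\ \text{ if }D>0,\qquad q(\eta)=|\eta-\theta|^2\ \text{ if }D=0 .
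\]
This is a polynomial with bounded coefficients, $q(\theta)=0$ and $q(\theta_0)\ge\Delta^\nu$. For small $\Delta$ it is nonnegative $\Pi_0$-almost everywhere. Indeed, if $D>0$ the contaminating part of $\Pi_0$ is carried by $|\eta-\theta|\ge D/2$.

Put $F=wqR_x$. By Cauchy's estimate on $U_\theta$ there is $c_1>0$ such that $R_x(\theta_0)\ge1/2$ whenever $\Delta x^\tau\le c_1$. For such $x\ge1$,
\[
\int F\,d\Pi_0\ge c\Delta^\nu,\qquad \int F\,d\Pi\le C\ep x^{\omega+\tau-1}.
\]
On the other hand (A2) gives
\begin{equation}\label{dual}
\int F\,d(\Pi_0-\Pi)\le Cx^{\omega+\tau}\delta .
\end{equation}
Let $m=1+\ep/\delta$. For $x\le m$ we have $\delta+\ep/x\le2\delta m/x$, and hence
\begin{equation}\label{key}
\Delta^\nu\le C\delta m\,x^{\omega+\tau-1}\qquad\text{for }1\le x\le\min\{m,(c_1/\Delta)^{1/\tau}\}.
\end{equation}
If $\omega=1$, take $x=1$. If $\omega<1$, we may assume that $\tau<(1-\omega)/4$. Were the minimum in (\ref{key}) attained by its second term, that value of $x$ and the bound $\delta m\le2$ would give $\Delta^\nu\le C\Delta^3$, which is false for small $\Delta$. So $x=m$ is allowed, and this gives the claim.

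If $S$ is finite, use the polynomial $P_1^2$ in place of $R_x$, where $P_1$ vanishes on $S$. Then $\int F\,d\Pi=0$, and $\Delta^\nu\le C\delta$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:main}:}
i) The distance $\rho$ is at most the total variation distance, so the statement on the level follows from the triangle inequality. Under $G$ we have $\rho(G_n,G)=O_p(n^{-1/2})$. So on the event of acceptance, apart from a set of arbitrarily small probability, some $G_0\in\N(\theta_0)$ has $\rho(G,G_0)\le Mn^{-1/2}$, where $M\ge1$ is a constant. Lemma \ref{lem:inv} then gives $n^{1/2}\Delta_n^\nu\le CMm_n^{\omega+\tau}$, which fails for large $n$.

ii) The hypothesis implies $\Delta_n\to0$. If $D>0$ put $s=(1-\ep)(\delta_{\theta_0}-\delta_\theta)$. If $D=0$ put
\[
s=(1-\ep_0)\delta_{\theta_0}+(\ep_0-\ep)\delta_{\theta_1}-(1-\ep)\delta_\theta,\qquad \theta_1=\theta-\frac{1-\ep_0}{\ep_0-\ep}(\theta_0-\theta).
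\]
In both cases $s$ is carried by a ball of radius $C\Delta_n$ around $\theta$, and annihilates polynomials of degree less than $\nu$. Let $|\cdot|_*$ be the norm of $L^1$ if $r>0$, and that of $L^2(1/f_\theta)$ if $r=0$. It dominates the $L^1$ norm. It suffices to find functions $b$ on $S$ with
\begin{equation}\label{goal}
|b|\le\ep,\qquad\int b\,dH=0,\qquad|f_s+f_{bH}|_*=o(n^{-1/2}).
\end{equation}
Indeed, $\Pi_0=\Pi+s+bH$ then defines a member $G_0$ of $\N(\theta_0)$ for large $n$. If $r>0$, then $G$ is within total variation $rn^{-1/2}$ of $G_0$, and the power at $G$ is at most $\alpha$. If $r=0$, then $f_\Pi\ge f_\theta/2$ shows that the chi-square divergence of $G_0$ from $G$ is $o(1/n)$. The total variation distance between their $n$-fold products therefore tends to zero.

By passing to subsequences we may assume that $m_n$ is bounded or tends to infinity. In the first case $b=0$ satisfies (\ref{goal}), since $|f_s|_*\le C\Delta_n^\nu$. Let then $m_n\to\infty$, and consider the seminorm
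\[
J_n(y)=\inf_b\bigl\{|y+f_{bH}|_*+\sup|b|/m_n\bigr\}.
\]
It is enough to prove that $J_n(f_s)=o(n^{-1/2})$. For then a nearly optimal $b$ has $\sup|b|=o(\ep)$, satisfies the last condition in (\ref{goal}), and has $\int b\,dH=\int(f_s+f_{bH})=o(n^{-1/2})$. Subtracting this constant from $b$ gives (\ref{goal}).

By the Hahn--Banach theorem there is a linear functional $L_n$ with $|L_n|\le J_n$ and $L_n(f_s)=J_n(f_s)$. Extend it by complex linearity and put $F_n(z)=L_n\{c(z)f_z\}$. Since $J_n\le|\cdot|_*$, the functions $F_n$ are holomorphic and locally uniformly bounded on $\Omega$. Since $J_n(f_{bH})\le\sup|b|/m_n$, the choice $b=\operatorname{sign}F_n$ gives
\begin{equation}\label{small}
\int|F_n|\,dH\le C/m_n .
\end{equation}
The function $c(z)=\int c(z)f_z$ is holomorphic, and is nonzero near $\theta$. So Taylor's formula and Cauchy's estimates give, for any small fixed complex ball $U_\theta$ around $\theta$,
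\begin{equation}\label{J}
J_n(f_s)=\int\frac{F_n(\eta)}{c(\eta)}\,s(d\eta)\le C\Delta_n^\nu\sup_{U_\theta}|F_n| .
\end{equation}
Let $u_n=\log|F_n|/\log m_n$, and let $u$ be as in (F2). Then $u\le0$ on $\Omega$. By (\ref{reg}) and (\ref{small}), $u\le-a$ on $K$ for every $a<1$. Hence $u(\theta)\le-\omega$ by (\ref{omega}). By (F2), $|F_n|\le m_n^{-\omega+\tau}$ on a fixed ball $U_\theta$ for large $n$. Now (\ref{J}) gives $J_n(f_s)=o(n^{-1/2})$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:finite}:}
The statement on detection follows from Lemma \ref{lem:inv} as above. If $n^{1/2}\Delta_n^\nu\to0$, then $b=0$ satisfies (\ref{goal}). Finally let $p=1$, let $S$ be infinite and let $\ep>0$ be fixed. The functions $F_n$ form a normal family. By (\ref{small}) every limit vanishes on $S$, and hence on $\Omega$. Thus $\sup_{U_\theta}|F_n|\to0$, and (\ref{J}) gives $J_n(f_s)=o(n^{-1/2})$. \qed

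\bigskip
\noindent\textbf{Proof of Theorem \ref{th:pure}:}
Put $a=\lambda_*/2$ and $\Omega_*=\{\operatorname{Re}z>a\}$. For every $t>0$ we have $f_\Pi(y)\ge c_te^{-(\lambda_*+t)y}$. Hence $z\mapsto f_z$ is holomorphic from $\Omega_*$ into $L^2(1/f_\Pi)$. The proof of Theorem \ref{th:main} ii), with this norm and this domain, gives the lower bound.

The modified test keeps the level by construction. For a binomial proportion $\hat\pi$ with mean $\pi$ one has $P(|\hat\pi^{1/2}-\pi^{1/2}|>t)\le2e^{-nt^2}$ \citep{Oka}. Apply this at the points where $\bar G=j/n$, and use monotonicity in between. It follows that $\rho_*(G_n,G)=O_p\{(\log n/n)^{1/2}\}$, and the critical value is of at most the same order. So it suffices to prove Lemma \ref{lem:inv} with $\rho_*$ and $\omega_*$ in place of $\rho$ and $\omega$.

Let $\rho_*(G,G_0)\le\delta$. As $\rho\le2\rho_*$, the first step of that proof is unchanged. Apply Lemma \ref{lem:R} on $\Omega_*$, with $t<1$. Let $F(\eta)=e^{-\sqrt{1+\eta}}q(\eta)R_x(\eta)$ for $\eta\ge a$, and $F(\eta)=0$ for $\eta<a$. Only (\ref{dual}) needs a new proof. As in (\ref{laplace}), for $\eta\ge a$,
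\[
F(\eta)=\int_0^\infty u(y)e^{-\eta y}dy,\qquad|u(y)|\le Me^{(a-t/2)y},\qquad M=Cx^{\omega_*+\tau}.
\]
Define $Y$ by $e^{-aY}=\delta$. Since $\bar G^{1/2}(y)\le e^{-ay}$, we have $|\bar G_0-\bar G|(y)\le3\delta e^{-ay}$ for $y\le Y$, and $\bar G(Y)+\bar G_0(Y)\le5\delta^2$. The first inequality gives
\[
\Bigl|\int_0^Yu(y)\{\bar G_0(y)-\bar G(y)\}\,dy\Bigr|\le CM\delta .
\]
Considering $\eta\ge a$ and $\eta<a$ separately, we also find
\[
\Bigl|F(\eta)-\int_0^Yu(y)e^{-\eta y}dy\Bigr|\le CMe^{(a-\eta)Y}\qquad\text{for all }\eta>0 .
\]
The integral of the right side against $\Pi+\Pi_0$ is $CM\delta^{-1}\{\bar G(Y)+\bar G_0(Y)\}$, which is at most $5CM\delta$. Together these bounds give (\ref{dual}). \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:normal}:}
\emph{Upper bound.} If the power does not tend to one, then along a subsequence there are null distributions $G_0=\Pi_0*N_p(0,\Sigma_0)$ with $\rho(G,G_0)\le Cn^{-1/2}$. Put $B=\Sigma-\Sigma_0$, write $|B|$ for its Frobenius norm, and let $\Delta=|\theta_0-\theta|+|B|\ge\Delta_n$.

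We first show that $\Delta\to0$. Since $G_0\ge\frac12N_p(\theta_0,\Sigma_0)$, the pairs $(\theta_0,\Sigma_0)$ are bounded, and so the measures $\Pi_0$ are tight. For any limit, the characteristic functions satisfy $\hat\Pi_0(t)=\hat\Pi(t)e^{-t^TBt/2}$. Both $|\hat\Pi_0|$ and $|\hat\Pi|$ lie in $[1-2\ep_0,1]$. So in the limit $B=0$, $\Pi_0=\Pi$ and $\theta_0=\theta$.

Choose $a<a_1<a_2<V$. By (\ref{V}) there is a polynomial $P_0$, of degree $d_0$ say, with $P_0(\theta)=1$ and $|P_0|\le e^{-a_2d_0}$ on a complex neighborhood of $K$. Let $P_1$ be a real polynomial with $P_1(\theta)=1$ that vanishes at the finitely many points of $S$ outside a smaller neighborhood. Let $N=2kd_0$ be the smallest multiple of $2d_0$ with $e^{-a_1N}\le\Delta^\nu$. For a fixed integer $j$, specified below, and a fixed $A>8|\Sigma|$, put
\[
R(z)=\bigl\{P_0(z)\overline{P_0(\bar z)}\bigr\}^kP_1^{2j}(z)\exp\{-(z-\theta)^T(z-\theta)/(2A)\}.
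\]
Let $F=qR$, where $q$ is a real polynomial of degree at most four with bounded coefficients. Let $\psi(x)=EF(x+iZ_0)$ with $Z_0\sim N_p(0,\Sigma_0)$. The function $F$ and its derivatives of order at most $p$ are bounded by
\[
C^N(1+|z|)^{N+C}\exp\{(|\operatorname{Im}z|^2-|\operatorname{Re}z-\theta|^2)/(2A)\}.
\]
Gaussian moment bounds therefore give $\|\psi\|\le(CN)^{N/2}$.

Write $F$ as a Fourier integral. One sees that $\psi$ has mean $F(\eta)$ under $N_p(\eta,\Sigma_0)$, and mean $EF(\eta+\xi)$ under $N_p(\eta,\Sigma)$. Here $\xi=Z_++iZ_-$, where $Z_\pm$ are independent centered normal vectors whose covariances are the positive and negative parts of $B$.

We evaluate the second mean for $\eta\in S\cup\{\theta\}$. Note that $N=O\{\log(1/\Delta)\}$. The event $|\xi|>\Delta^{1/3}$ has probability at most $C\exp(-c\Delta^{-1/3})$, so by the Cauchy--Schwarz inequality it contributes $O(\Delta^2)$. Off this event, $|F(\eta+\xi)|\le Ce^{-a_2N}$ for $\eta\in S$ in the smaller neighborhood of $K$. At the other points of $S$ it is $O(C_0^N\Delta^{2j/3})$, where $C_0$ does not depend on $j$. We fix $j$ so large that this is $O(\Delta^2)$. Within distance $1/N$ of $\theta$, the derivatives of $R$ of order $l$ are $O(N^l)$. Taylor's formula and the symmetry of $\xi$ now give
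\begin{equation}\label{normal}
\int F\,d\Pi_0-(1-\ep)\Bigl[F(\theta)+\tfrac12\operatorname{tr}\{B\nabla^2F(\theta)\}\Bigr]\le C\mathcal E,
\end{equation}
where
\[
\mathcal E=(CN)^{N/2}n^{-1/2}+e^{-a_2N}+N^4\Delta^2 .
\]
The last term is absent if $\Sigma$ is known, because then $\xi=0$.

If $D=0$, then $\Sigma$ is known, and $q(\eta)=|\eta-\theta|^2$ gives $\Delta^2\le C\mathcal E$. If $D>0$ we use
\[
q_1(\eta)=\frac{|\eta-\theta_0|^4}{D^2}-\frac{(\eta-\theta_0)^TB(\eta-\theta_0)}{|B|},\qquad
q_2(\eta)=\frac{|\eta-\theta_0|^2}D-\frac{(\theta-\theta_0)^T(\eta-\theta_0)}{|\theta-\theta_0|},
\]
omitting $q_1$ if $B=0$. Both are nonnegative $\Pi_0$-almost everywhere. For $q_1$ the bracket in (\ref{normal}) is $-|B|+O(N^2\Delta^2)$. For $q_2$ it is $-|\theta-\theta_0|+O(N^2|B|+\Delta^2)$. In every case, therefore, $\Delta^\nu\le CN^2\mathcal E$.

By the choice of $N$, the terms of $N^2\mathcal E$ other than the first are $o(\Delta^\nu)$. Hence $\Delta^\nu\le(CN)^{N/2}n^{-1/2}$. But $\Delta\ge\Delta_n$ implies $N\le\{a/a_1+o(1)\}\log n/\log\log n$. So $\Delta^\nu\le n^{-c}$, which contradicts $\Delta\ge\Delta_n$.

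If $S$ is finite, take $k=0$ and let $P_1$ vanish on $S$. The same argument applies with $\mathcal E=n^{-1/2}+\Delta^2$, the last term again being absent if $\Sigma$ is known. It gives $\Delta^\nu\le Cn^{-1/2}$.

\emph{Lower bound.} We may take $\Sigma$ known and $r=0$. Follow the proof of Theorem \ref{th:main} ii), with $c(z)=1$ and the norm of $L^2(1/f_\theta)$, up to (\ref{J}). Now $F_n$ is entire, and $|F_n(z)|\le C\exp(C|z-\theta|^2)$. Let $P$ be its Taylor polynomial at $\theta$ of degree $N=\lceil(1+\tau)\log n/\log\log n\rceil$. Cauchy's estimates at radius $N^{1/2}$ give $|F_n-P|\le(C/N)^{N/2}\le n^{-1/2}$ on any fixed bounded set, for large $n$. So $\int|P|\,dH\le Cn^{-1/2}$ by (\ref{small}).

Let $U$ be a ball containing $K$, and apply (\ref{reg}) with exponent $1/2$. The set $U'$ contains a ball, so $\sup_U|P|\le C^N\sup_{U'}|P|$. It follows that $\sup_U|P|\le C^Nn^{-1/2}$. A second application of (\ref{reg}), with exponent close to one, gives $|P|\le Ce^{\tau N}n^{-1/2}$ on a fixed complex neighborhood of $K$. Apply (\ref{V}) to $P(\cdot+z)$ for small $z\in\C^p$. This gives
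\[
\sup_{U_\theta}|F_n|\le Ce^{(V+\tau)N}n^{-1/2}
\]
on a fixed ball $U_\theta$. If $(1+\tau)(V+\tau)<a$, then (\ref{J}) yields $J_n(f_s)=o(n^{-1/2})$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:weibull}:}
For the lower bounds, fix the shape at its true value and transform the data by $x\mapsto x^\kappa$. The null mixtures constructed for Theorems \ref{th:main} and \ref{th:pure} have all their rates in $(0,\lambda_+)$ for large $n$, so those proofs apply.

For the upper bounds, consider a null distribution with shape $\kappa_0$ and mixing distribution $\Pi_0$, at Kolmogorov distance at most $\delta\to0$ from the true one. Let $G$ and $G_0$ now denote the distribution functions of the exponential mixtures defined by $\Pi$ and $\Pi_0$. With $y=x^{\kappa_0}$ and $\gamma=\kappa/\kappa_0$,
\begin{equation}\label{wb}
\sup_y|G(y^\gamma)-G_0(y)|\le\delta .
\end{equation}
Both $G(y)=\sum_{j\ge1}a_jy^j$ and $G_0$ are entire, with coefficients bounded by $\lambda_+^j/j!$, and $a_1>0$. Any nonzero limit of $G_0$ has a positive derivative at the origin, so (\ref{wb}) forces $\gamma\to1$. Differentiation in $\gamma$ shows that $G(y^\gamma)$ and $G(y)$ are at distance at most $C|\gamma-1|$, in both $\rho$ and $\rho_*$. By Lemma \ref{lem:inv} and its version for $\rho_*$, it therefore suffices to prove that $|\gamma-1|\le\delta^{1-o(1)}$, and that $|\gamma-1|\le C\delta$ when $S$ is finite.

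Let $(T\phi)(y)=\phi(2y)$ and $T_l=\prod_{j=1}^l(T-2^j)$. Then $T_ly^s=Q(s)y^s$, where $Q(s)=\prod_{j=1}^l(2^s-2^j)$ has simple zeros at $1,\ldots,l$. For small $y$ and $\gamma$ near one it follows that $T_lG_0(y)=O(y^{l+1})$, and that
\[
|T_l\{G(y^\gamma)\}|=\Bigl|\sum_ja_jQ(j\gamma)y^{j\gamma}\Bigr|\ge c|\gamma-1|y^\gamma-Cy^l .
\]
By (\ref{wb}) these two expressions differ by at most $C\delta$. Taking $y=\delta^{1/l}$ gives $|\gamma-1|\le C\delta^{1-2/l}$, and $l$ is arbitrary.

Now let $S$ be finite. Let $\lambda_i$ be the atoms of $\Pi$, and let $w(\eta)=e^{-\sqrt{1+\eta}}$. If $\phi$ has bounded $C^2$ norm on $[0,\lambda_+]$, then $\phi/w$ differs from its Hermite interpolant at the $\lambda_i$ by at most $C\prod_i(\eta-\lambda_i)^2$. Applying (A2) to these two polynomials gives
\[
\Bigl|\int\phi\,d(\Pi_0-\Pi)\Bigr|\le C\rho(G,G_0)\le C(\delta+|\gamma-1|).
\]
With $\phi(\eta)=\eta^2e^{-\eta y}$ this bounds $(G_0-G)''$ on $[0,2]$. Hence, for $y\le1$,
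\[
|T_1\{G(y^\gamma)-G(y)\}|\le C\delta+Cy^2|\gamma-1| .
\]
For fixed small $y$, as $\gamma\to1$, the left side equals $|\gamma-1|\{2a_1y\log2+O(y^2|\log y|)+o(1)\}$. Choosing $y$ small enough gives $|\gamma-1|\le C\delta$. \qed

\end{document}
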